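# Balanced Columns in Constrained Combinatorial Testing: The Tipping Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picture a control panel with $k$ switches, a few of which are interlocked. You want to try every allowed setting of every two switches in as few tests as possible. Can each free switch be on in half of the tests? Serra et al. recently conjectured that this never costs an extra test. In this paper, we determine how far that conjecture holds. For every $\varepsilon>0$ and all large $k$, it is true if at most $(2-\varepsilon)\sqrt{\log_2 k}$ switches are constrained, and it has counterexamples in which at most $(2+\varepsilon)\sqrt{\log_2 k}$ are. Counting forbidden pairs instead, implied ones included, the smallest counterexamples have $\Theta(\log k)$ of them. When up to $c$ switches are constrained and $(2+\varepsilon)\sqrt{\log_2 k}\le c\le\log_2 k$, balancing costs $\Theta(c^2/\log k)$ extra tests in the worst case.

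## 1 Introduction

Pairwise testing looks for faults caused by two interacting parameters. The tests are the rows of a *covering array*, in which every allowed assignment to two parameters must appear. For binary parameters without constraints, the minimum number of tests is known [6,7]. It is attained with *balanced* columns, whose numbers of zeros and ones differ by at most one. Balance can still be assumed if only some pairs of parameters need to be covered [9].

Forbidding assignments [3] makes the problem NP-hard [8] and may destroy balance. Stevens [12] gave a ternary example, in which every parameter is constrained and no optimal array is balanced. In the binary case, Serra et al. [10] showed how constraints unbalance the columns of the parameters involved. They conjectured that the other parameters can always have balanced columns in an optimal array, based an integer programming model on that conjecture, and found no contradiction in their experiments.

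We are not aware of earlier work proving the conjecture even for a bounded number of arbitrary constraints. Our contributions, all for binary parameters, are as follows:

(i) we describe what must happen when the classical way of balancing columns fails under constraints (Section 3);

(ii) we prove the conjecture for large $k$ if at most $(2-\varepsilon)\sqrt{\log_2 k}$ of the $k$ parameters are constrained, or if there are at most $10^{-4}\log_2 k$ constraints, implied ones included (Section 4); and

(iii) we construct counterexamples for every large $k$, showing that the constant $2$ and the order $\log k$ are best possible, and we determine the order of the cost of balancing from there up to $\log_2 k$ constrained parameters (Section 5).

## 2 Background and Notation

A problem has binary parameters $X_1,\dots,X_k$ and $f$ constraints of the form $(X_i,X_j)\ne(\alpha,\beta)$. As in [10], every problem is *reduced*: no parameter has a fixed value, each pair of parameters has at most one constraint, and all implied constraints are listed. A test is *valid* if it violates no constraint. A covering array is a matrix of valid tests containing every pairwise assignment that is not forbidden.

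Let $c$ be the number of parameters occurring in constraints, so that $c\le 2f$, and let $m:=k-c$. We assume $c,m>0$, since the other cases are classical or vacuous. Let $N^*$ be the minimum number of tests, and let $N^{\mathrm{bal}}$ be the minimum when the $m$ unconstrained parameters must have balanced columns. We write $\log$ for $\log_2$. The columns of a covering array are distinct, and hence $N^*\ge\log k$.

**Conjecture 1 (Serra et al. [10]).** *Every reduced problem has $N^{\mathrm{bal}}=N^*$.*

A *literal* is an assignment $X_i=\alpha$ to a constrained parameter. Two literals are *compatible* if they belong to different parameters and do not form a forbidden pair. The following property of binary constraints is standard.

**Proposition 1 (Extension to a Test).** *Every set of pairwise compatible literals is contained in a valid test.*

*Proof.* For at most two literals, this holds because the problem is reduced. For a larger set, omit three different literals in turn, and obtain three valid tests by induction. Their coordinatewise majority contains the whole set. It is valid because any two of its values occur together in one of the three tests. ∎

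We handle the constrained and the unconstrained columns separately, identifying each unconstrained column with the set of rows in which it has a one.

**Definition 1 (Frames and Packings).** A *frame* is a covering array for the constrained parameters alone, say with $N$ rows. The *support* $S_u$ of a literal $u$ is the set of rows containing it. A set of rows $A$ *splits* a set $S$ if both $S\cap A$ and $S\setminus A$ are nonempty. It is *admissible* if it splits every support. A *packing* is a family of admissible sets of size at most $N/2$ that pairwise intersect and of which none contains another. It is *balanced* if all its members have size $\lfloor N/2\rfloor$.

Unconstrained columns can be complemented, and two intersecting sets of size at most $N/2$ miss a common row. Hence a covering array with $N$ rows exists if and only if some frame with $N$ rows has a packing of size $m$. The same holds for balanced columns and balanced packings.

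For example, consider the matrix

$$
\mathbf M^{(1)}=\left(\begin{array}{cccccccc|c}
1&1&1&1&0&0&0&0&1\\
0&0&0&0&1&1&1&1&1\\
1&0&0&0&1&0&0&0&0\\
0&1&0&0&0&1&0&0&0\\
0&0&1&0&0&0&1&0&0\\
0&0&0&1&0&0&0&1&0
\end{array}\right),
$$

and forbid $(1,1)$ for every two columns in which it does not occur. The first eight columns form a frame. Its only admissible sets are the last column and its complement, and neither is balanced. We return to this example in Section 5.

## 3 Moving Toward Balance

Without constraints, columns can be balanced by Sperner's operation of pushing the smallest sets up one level [11]; see [2, Lemma 3.1]. We now study what constraints do to that operation.

### 3.1 Lifting a Packing

Let $A$ be admissible with $|A|<\lfloor N/2\rfloor$. A support $S$ *blocks* the row $x$ for $A$ if $S\setminus A=\{x\}$. If $x\notin A$ is not blocked, then $A\cup\{x\}$ is admissible. Let $q(A)$ be the number of blocked rows. Each support blocks at most one row. The two supports of a parameter cannot both block, since that would imply $|A|=N-2$. Thus $q(A)\le c$.

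Let $j<\lfloor N/2\rfloor$ be the smallest size in a packing $\mathcal A$, and let $\mathcal A_j$ consist of its members of size $j$. *Lifting* replaces $\mathcal A_j$ with the family $\nabla\mathcal A_j$ of all admissible $(j+1)$-sets containing a member of $\mathcal A_j$.

**Proposition 2 (Lifting).** *Lifting produces a packing, and*

$$|\nabla\mathcal A_j|\ge\frac{N-j-c}{j+1}\,|\mathcal A_j|.$$

*Proof.* Enlarging sets preserves intersections. A new set is not contained in a remaining member, since it contains a member of $\mathcal A_j$. It is also too small to contain a remaining member properly. Each member of $\mathcal A_j$ lies in at least $N-j-c$ new sets, and each new set contains at most $j+1$ members. ∎

This already limits the cost of balancing.

**Corollary 1 (Cost of Balancing).** *Every reduced problem has $N^{\mathrm{bal}}\le N^*+2+16c^2/N^*$.*

*Proof.* Let $N:=N^*$. If $c>N/4$, stack two copies of an optimal array and complement the unconstrained columns in the second copy. This adds $N<16c^2/N$ rows.

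Otherwise, lift a packing of size $m$ until it is balanced. A step can lose members only if $N-c\le 2j\le N-2$, which holds for at most $c/2$ values of $j$. Each such step keeps a fraction of at least $1-2c/N\ge 2^{-4c/N}$. Hence at least $m2^{-2c^2/N}$ members remain.

Now add two valid rows $x,y$ to the frame, and replace each member $A$ with $A\cup\{x\}$ and $A\cup\{y\}$. This doubles the balanced packing, and it suffices to do it $\lceil 2c^2/N\rceil$ times. ∎

### 3.2 When Lifting Fails

Suppose that $t$ supports have the form $Y\cup\{x_i\}$. An admissible set containing $Y$ must avoid every $x_i$. Sets that contain $Y$ and avoid every $x_i$ are most numerous at size $(N+|Y|-t)/2$, which is below the middle if $t>|Y|$.

We show that every failure of lifting has a similar cause: there are about as many blocked rows as there are rows in a few blocking supports combined, or more.

**Lemma 1 (Obstruction to Lifting).** *Fix $0<\eta\le 1/10$ and an integer $\ell\ge1$. Let $N$ be large and $c\le\eta N/4$. If $|\nabla\mathcal A_j|<|\mathcal A_j|$, then there is $A\in\mathcal A_j$ such that*

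(a) *$q(A)\ge N-2j-1\ge1$; and*

(b) *every union $W$ of at most $\ell$ supports that block rows for $A$ satisfies $(1-\eta)|W|\le q(A)+2\eta\sqrt N$.*

*Proof.* By Proposition 2, we have $j+1>(N-c)/2\ge N/3$. We repeat the count in that proposition with weights.

Let $\lambda:=N^{-1/4}$ and $\theta:=\eta\sqrt N$. Let $\mathcal W$ be the family of all nonempty unions of at most $\ell$ supports, so that $|\mathcal W|\le N^\ell$. For any set of rows $A$ and any $W\in\mathcal W$, define

$$b(W,A):=(1-\eta)|W\cap A|-|W\setminus A|,\qquad
\pi_W(A):=\frac{e^{\lambda b(W,A)}}{e^{\lambda\theta/2}+\sum_{W'\in\mathcal W}e^{\lambda b(W',A)}}.$$

Let $g(A):=\sum_W\pi_W(A)|W\cap A|$. For a $j$-set $A$ and a row $x\notin A$, define the weight

$$\omega(A,x):=1-\sum_{W\ni x}\pi_W(A)+\frac{e^{-4\lambda}g(A)}{j+1}\ \ge\ 0.$$

Adding a row to $A$ increases each $b(W,A)$ by an amount in $[0,2]$. Hence it changes each $\pi_W(A)$ by a factor between $e^{-2\lambda}$ and $e^{2\lambda}$. Every $(j+1)$-set $B$ therefore satisfies

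$$\sum_{x\in B}\omega(B\setminus\{x\},x)\le j+1-e^{-2\lambda}g(B)+e^{-4\lambda}e^{2\lambda}g(B)=j+1.\tag{1}$$

Next let $A\in\mathcal A_j$ and $q:=q(A)$. Since $(N-j-q)/(j+1)\ge 1-3\eta/4$ and $\lambda\to0$,

$$\sum_{x\notin A,\ x\text{ not blocked}}\omega(A,x)\ \ge\ N-j-q+\sum_W\pi_W(A)\,b(W,A).\tag{2}$$

Let $b^*$ be the larger of $\theta/2$ and $\max_W b(W,A)$. The sets $W$ with $b(W,A)<b^*-\theta/2$ have total $\pi$-weight at most $N^\ell e^{-\lambda\theta/2}=o(1/N)$. All other sets have $b(W,A)\ge0$. Since $|b(W,A)|\le N$, the last sum in (2) is at least $-o(1)$.

If $\max_W b(W,A)\ge q+\theta$, then the term $e^{\lambda\theta/2}$ is also an $o(1/N)$ fraction of the denominator of $\pi_W(A)$. The other sets then have total weight $1-o(1/N)$ and $b(W,A)\ge q$. In this case the last sum is at least $q-o(1)$.

Recall that $N-j\ge j+2$. Thus (2) is at least $j+1$ whenever $q\le N-2j-2$ or $\max_Wb(W,A)\ge q+\theta$. If this held for every $A\in\mathcal A_j$, then (1) would give $|\nabla\mathcal A_j|\ge|\mathcal A_j|$.

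Hence some $A$ satisfies (a) and has $b(W,A)<q+\theta$ for every $W$. A union $W$ as in (b) has $|W\setminus A|\le\ell$, and so $b(W,A)\ge(1-\eta)|W|-2\ell$. This proves (b). ∎

### 3.3 Changing the Frame

To get past such an obstruction, we also change the constrained columns. Among all frames with $N$ rows and all their packings, call $\mathcal A$ *extremal* if it maximizes $|\mathcal A|$ and, subject to that, $\sum_{A\in\mathcal A}|A|$.

An extremal packing that is not balanced must have $|\nabla\mathcal A_j|<|\mathcal A_j|$. If an extremal packing for $N=N^*$ is balanced, then $N^{\mathrm{bal}}=N^*$.

**Lemma 2 (Exchange).** *Let $\mathcal A$ be extremal with smallest size $j$, let $S$ be a support in its frame, and let $\mathcal C$ be a family of $j$-sets containing $S$. In every frame with $N$ rows, at least $|\mathcal C|$ members of $\mathcal A\cup\mathcal C$ are not admissible.*

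*Proof.* Every member of $\mathcal A$ splits $S$. Hence it meets every member of $\mathcal C$ and contains none of them. Having size at least $j$, it is not properly contained in any of them either. The members of $\mathcal C$ meet one another in $S$.

Thus $\mathcal A\cup\mathcal C$ has $|\mathcal A|+|\mathcal C|$ members, and those admissible in a given frame form a packing. By extremality, there are at most $|\mathcal A|$ of them. ∎

We will combine this lemma with the following count:

$$\text{at most }4c\,2^{N-d}\text{ sets fail to split some support of size at least }d.\tag{3}$$

Indeed, there are $2c$ supports, and each one of size at least $d$ accounts for at most $2^{N-d+1}$ sets.

**Corollary 2 (No Better Frame).** *Fix $\eta>0$, and let $N$ be large and $c\le N$. In Lemma 2, suppose that $N/2-j$ and $s:=|S|$ are both at most $3\sqrt N$. Then every frame with $N$ rows has a support of size less than $s+\eta\sqrt N$.*

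*Proof.* Let $\mathcal C$ consist of all $j$-sets containing $S$. Since $j-s=(N-s)/2-O(\sqrt N)$, we have $|\mathcal C|=\binom{N-s}{j-s}=\Omega(2^{N-s}/\sqrt N)$. This exceeds the bound (3) for $d=s+\eta\sqrt N$. ∎

## 4 Keeping Balance

### 4.1 Few Constrained Parameters

We will see that the literals in an obstruction fall into few classes of compatible literals. Such literals are cheap to cover, which leaves rows for enlarging all the supports. The next proof adapts the induction of Erdős, Goodman, and Pósa for covering a graph with cliques [4].

**Lemma 3 (Frames with Large Supports).** *Let $T$ be a set of $t\ge0$ literals of distinct parameters whose opposite literals are pairwise compatible. Suppose that $T$ is a union of $\chi$ classes of pairwise compatible literals. For every integer $d\ge1$, there is a frame in which all supports have size at least $d$ and the number of rows is at most*

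$$\frac{(c-t+d)^2}{4}+(\chi+1)(c+d).$$

*Proof.* By Proposition 1, it suffices to specify each row by a set of compatible literals. Some valid test contains the opposites of the literals in $T$. Rename values so that this test is zero on all constrained parameters, and regard its literals as one more class.

Use each of the $\chi+1$ classes as a row $d$ times. For each class and each constrained parameter $X_i$, also use the row formed by $X_i=1$ and all members of the class compatible with it. This takes $(\chi+1)(c+d)$ rows. Every literal in a class now appears $d$ times, and it appears with every literal compatible with it.

There remain $n:=c-t$ literals, on which compatibility defines a graph. We claim that every graph on $n$ vertices has a list of at most $(n+d)^2/4$ cliques covering each edge at least once and each vertex at least $d$ times.

If there is no edge, use $nd\le(n+d)^2/4$ singletons. Otherwise take an edge $uv$ and use it $d$ times. For each other vertex $w$, use the clique formed by $w$ and its neighbors in $\{u,v\}$. Then delete $u$ and $v$ and apply induction. The total is at most

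$$d+n-2+\frac{(n-2+d)^2}{4}<\frac{(n+d)^2}{4}.\qquad∎$$

**Theorem 1 (Few Constrained Parameters).** *For every $0<\varepsilon<1$ and all sufficiently large $k$, every reduced problem with $c\le(2-\varepsilon)\sqrt{N^*}$ has $N^{\mathrm{bal}}=N^*$. In particular, this holds if $c\le(2-\varepsilon)\sqrt{\log k}$.*

*Proof.* Let $N:=N^*$, $\eta:=\varepsilon/10$, and $\ell:=\lceil3/\eta\rceil$. Suppose that an extremal packing is not balanced. Take $A$ from Lemma 1, and let $q:=q(A)\le2\sqrt N$. Every union of at most $\ell$ blocking supports has size at most

$$\frac{q+2\eta\sqrt N}{1-\eta}\le q+5\eta\sqrt N<3\sqrt N.\tag{4}$$

Let $s$ be the smallest size of a blocking support. If $s\le\eta\sqrt N$, let $T:=\emptyset$. Otherwise, form $T$ by choosing, for each of the $q$ blocked rows, a literal whose support blocks it. These literals belong to distinct parameters. By (4), their opposites have supports larger than $N/2$, and so are pairwise compatible.

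No $\ell$ literals of $T$ have pairwise disjoint supports, since the union would have more than $\ell\eta\sqrt N\ge3\sqrt N$ rows. Hence any $\ell$ of them include a compatible pair. For every fixed $h$, Ramsey's theorem lets us repeatedly remove $h$ pairwise compatible literals from $T$ until a bounded number remain. Thus $T$ is a union of $\chi=o(\sqrt N)$ classes of compatible literals.

Let $d:=\lceil s+\eta\sqrt N\rceil$. In both cases $d\le|T|+7\eta\sqrt N$, by (4). Lemma 3 gives a frame with all supports of size at least $d$ and with at most

$$\frac{(c+7\eta\sqrt N)^2}{4}+o(N)\le\frac{(2-0.3\varepsilon)^2}{4}N+o(N)<N$$

rows. Repeat rows until there are $N$. Since $N/2-j\le(q+1)/2$ by Lemma 1(a), this frame contradicts Corollary 2. ∎

### 4.2 Few Constraints

A problem with $f$ constraints can have $2f$ constrained parameters, so Theorem 1 alone only covers $f=O(\sqrt{\log k})$. To reach the order $\log k$, we enlarge most supports while protecting the others.

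The *conflict graph* joins two distinct literals, written $u\sim v$, if they are not compatible. Its degrees sum to $F:=2(f+c)\le6f$.

**Lemma 4 (Partial Rebuilding).** *Let $N$ be large, let $f\le10^{-4}N$, and let $q$ be an integer with $\sqrt N\le q\le c$. For every frame with $N$ rows, there are a set $H$ of fewer than $q$ literals and a new frame with $N$ rows such that every literal either*

(a) *has a new support of size at least $10q$; or*

(b) *belongs to $H$ and has a new support containing its old one.*

*Proof.* Let $Z:=20q$ and $D:=N/(50Z)\ge5$. Call a literal *high* if its degree exceeds $D$, and *low* otherwise. The set $H$ of high literals has size at most $F/D\le0.6q$.

We will erase most entries of the old frame and refill them at random. Pairs that the refill might miss must keep an old row, and keeping it may obstruct other pairs. We resolve that dependence with a fixed point. Throughout, $S_u$ denotes the old support.

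*Step 1: deciding what to keep.* For each compatible pair $\{v,w\}$ that includes a high literal, fix a row $x(v,w)=x(w,v)$ in $S_v\cap S_w$. For each high $v$, introduce

- variables $\varphi(v,x)\in[0,1]$, equal to zero for $x\notin S_v$, with $\sum_x\varphi(v,x)=\min\{Z,|S_v|\}$; and
- variables $\psi(v,w)\ge0$, one for each low $w$ compatible with $v$, with $\sum_w\psi(v,w)\le Z$.

For a literal $u$, let $\rho(u,x)$ be $1$ if $x=x(v,u)$ for some high $v$, and $0$ otherwise. If $u$ is high, add $\varphi(u,x)+\sum_{w:\,x(u,w)=x}\psi(u,w)$ to this value. Thus $\rho(u,\cdot)$ vanishes outside $S_u$ and sums to at most $3Z$. Define

$$\sigma(w,x):=\sum_{u\sim w}\rho(u,x),\qquad
\Lambda(x):=\sum_w\sigma(w,x)=\sum_u\deg(u)\rho(u,x),$$

$$\beta(v,w):=\sum_x\varphi(v,x)\sigma(w,x).$$

We choose the variables so that $\varphi$ minimizes the convex function $\sum_x\Lambda(x)^2$ for the given $\psi$, while

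$$\psi(v,w)=\frac{4Z\beta(v,w)}{\max\{Z^2,\ 4\sum_{w'}\beta(v,w')\}}.\tag{5}$$

Such a choice exists by Kakutani's theorem [5]: a correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point. We apply it to the correspondence sending $(\varphi,\psi)$ to all pairs formed by a minimizer for $\psi$ and the right-hand side of (5).

Call a row *open* if $\Lambda(x)\le Z/50$, and *closed* otherwise. Let $O$ be the set of open rows. Since $\sum_x\Lambda(x)\le3ZF$, at most $150F$ rows are closed. Therefore

$$|O|\ge0.9N,\qquad\text{and}\qquad\sum_x\sigma(w,x)\le3ZD=0.06N\ \text{ for every low }w.\tag{6}$$

Call a high literal $v$ *full* if $\varphi(v,x)=1$ on all of $S_v\cap O$, and *spread* otherwise. A spread literal has $|S_v|>Z$. It has no $\varphi$-mass in a closed row, since moving a little of that mass to an unsaturated open row would decrease $\sum_x\Lambda(x)^2$. Hence it satisfies $\sum_w\beta(v,w)\le Z^2/50$, and (5) becomes $\psi(v,w)=4\beta(v,w)/Z$.

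*Step 2: erasing.* Leave the closed rows unchanged. In each open row $x$, keep each old literal $u$ independently with probability $\min\{1,\rho(u,x)\}$, and erase the others.

A compatible pair $\{v,w\}$ with $v$ high certainly survives in row $x(v,w)$ if $w$ is high, if $v$ is full, or if $\beta(v,w)\ge Z/4$. Call the other compatible pairs *pending*. We write each as $(v,w)$, where $w$ is low and either

- $v$ is spread and $\beta(v,w)<Z/4$; or
- $v$ is low and $\deg(v)\ge\deg(w)$.

In both cases $\deg(w)\le d_v:=\min\{\deg(v),D\}$. For low $v$ and $x\in O$, define $\varphi(v,x):=Z/|O|$, without changing $\rho$.

An open row is *ready* for $(v,w)$ if no neighbor of $v$ or $w$ was kept in it. This has probability at least $1-\sigma(v,x)-\sigma(w,x)$. Hence every pending pair satisfies

$$\sum_{x\in O}\varphi(v,x)\Pr[x\text{ is ready for }(v,w)]\ge\tfrac34Z.\tag{7}$$

For spread $v$, this holds because $\sigma(v,x)=0$ on $S_v$. For low $v$, it follows from (6).

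*Step 3: refilling.* Independently of Step 2, reserve each open row $x$ for at most one spread or low literal, choosing $v$ with probability $4d_v\varphi(v,x)/Z$. These probabilities sum to at most $4\Lambda(x)/Z+4F/|O|<1/2$.

In each unreserved open row, order the literals at random, as in the proof of the Caro–Wei bound. Add every low literal that has no kept neighbor and precedes all its neighbors. Make all choices independently for different rows. We use three kinds of counts.

1. For a pending pair with $d_v\ge\log^2N$, count the ready rows reserved for $v$. By (7), the mean is at least $3d_v$.
2. For a pending pair with $d_v<\log^2N$, count the unreserved open rows containing both literals. If $v$ is spread, it is kept with probability at least $\varphi(v,x)$, independently of readiness. The mean is then at least $3Z/(8(d_v+1))$. If $v$ is low, the mean is at least $3|O|/(8(2d_v+2)^2)$.
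3. For a spread or low literal, count the open rows containing it. For a spread literal, the mean is at least $Z$. For a low literal, (6) gives a mean of at least $0.84N/(2(D+1))\ge Z$.

There are $O(N^2)$ counts, each a sum of independent indicators with mean at least $\log^2N$. By the Chernoff bound, there is an outcome in which every count is at least half its mean.

Fix that outcome. For each $v$ with $d_v\ge\log^2N$, process its pending pairs $(v,w)$ one at a time. Add $v$ and $w$ to a ready row reserved for $v$ that contains no neighbor of $w$. Such a row exists because more than $\deg(w)$ rows reserved for $v$ are ready, and each neighbor of $w$ has been added to at most one of them.

All compatible pairs are now covered, and every row consists of compatible literals. Complete the rows by Proposition 1. The full literals satisfy (b). All other literals appear in at least $Z/2=10q$ rows. ∎

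**Theorem 2 (Few Constraints).** *For all sufficiently large $k$, every reduced problem with $f\le10^{-4}N^*$ has $N^{\mathrm{bal}}=N^*$. In particular, this holds if $f\le10^{-4}\log k$.*

*Proof.* Let $N:=N^*$, and suppose that an extremal packing $\mathcal A$ is not balanced. Take $A$ from Lemma 1 with $\eta=1/10$ and $\ell=1$, and let $q:=q(A)$. Then $N/2-j\le(q+1)/2$, and every blocking support has size at most $2\max\{q,\sqrt N\}$.

First suppose that $q\le\sqrt N$. For each literal $v$, consider the literals compatible with $v$ whose degree is at most $\deg(v)$. Color them greedily in the conflict graph with $\deg(v)+1$ colors, and make a row from $v$ and each color class. These at most $2F$ rows cover all compatible pairs.

An optimal coloring of the whole conflict graph has an edge between every two classes, so it has at most $\sqrt F+1$ classes. Use each class as a row $\lceil3\sqrt N\rceil$ times. Altogether we have fewer than $N$ rows, and all supports have size at least $3\sqrt N$. After repeating rows, this contradicts Corollary 2.

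Now suppose that $q>\sqrt N$, and apply Lemma 4. Since $|H|<q$, some blocked row $x$ is not blocked by the support of any literal in $H$. Let $S$ be a support that blocks $x$. Then $B:=A\cup\{x\}$ contains $S$ and splits the old support of every literal in $H$.

In each of those supports, choose one row in $B$ and one row outside $B$. Let $P$ consist of $S$ and the chosen rows in $B$, and let $Q$ consist of the chosen rows outside $B$. Then $|P|\le3q$ and $|Q|\le q$.

Let $\mathcal C$ consist of the $j$-sets that contain $P$ and avoid $Q$. With $n:=N-|P|-|Q|\ge N-4q$, the number $j-|P|$ is within $3q$ of $\lfloor n/2\rfloor$. Consecutive binomial coefficients in that range differ by a factor of at most two, because $q\le2\cdot10^{-4}N$. Hence

$$|\mathcal C|=\binom{n}{j-|P|}\ge\frac{2^{N-7q}}{N+1}.$$

Every member of $\mathcal A\cup\mathcal C$ splits the old supports of the literals in $H$. It therefore splits the new supports in case (b) of Lemma 4. By (3), at most $4c\,2^{N-10q}<|\mathcal C|$ members are not admissible in the new frame. This contradicts Lemma 2. ∎

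## 5 Tipping Over

The proofs above need room to change the frame. We now construct problems that leave no such room.

### 5.1 Rigid Frames

Given a hypergraph on a set of points $V$, introduce one parameter for each edge, and forbid $(1,1)$ for every two disjoint edges. This problem is reduced, since every other pairwise assignment becomes a valid test when completed with zeros.

**Lemma 5 (Rigidity).** *Suppose that every point is the intersection of two edges, and that pairwise intersecting edges always have a common point. Then every frame has distinct rows, one for each $v\in V$, such that the row of $v$ has ones only in edges containing $v$.*

*Proof.* For each $v$, choose two edges with intersection $\{v\}$ and a row with ones in both. The edges with ones in that row pairwise intersect. Hence they have a common point, and the only possible one is $v$. In particular, the row determines $v$. ∎

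The frame in $\mathbf M^{(1)}$ is the incidence matrix of the graph $K_{2,4}$. By Lemma 5, it has the minimum number of rows. In any frame with six rows, an admissible set must split every edge of $K_{2,4}$, so it has two or four rows. Hence Conjecture 1 fails for this problem.

By Theorem 1, that failure disappears once we add enough unconstrained parameters. To make it persist, we add a grid, which forces about $n^2$ rows with only $2n$ parameters. We also replace $K_{2,4}$ with a sparse graph whose imbalance survives a few extra rows.

### 5.2 Counterexamples for Every Large $k$

We use the existence of cubic expanders [1]. There is $\gamma_0>0$ such that, for every large even $a$, some simple cubic graph on $a$ vertices has at least $\gamma_0|Y|$ edges leaving every set $Y$ of at most $a/2$ vertices.

**Theorem 3 (Past the Tipping Point).** *There is an absolute constant $\gamma>0$ with the following property. Let $0<\varepsilon<1$, let $k$ be sufficiently large, and let $(2+\varepsilon)\sqrt{\log k}\le\bar c\le\log k$. Then some reduced problem with $k$ parameters, at most $\bar c$ of them constrained, has*

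$$N^{\mathrm{bal}}-N^*\ge\frac{\gamma\,\bar c^{\,2}}{\log k}>0.$$

*For $\bar c=(2+\varepsilon)\sqrt{\log k}$, this problem has at most $(1+3\varepsilon)\log k$ constraints.*

*Proof.* Let $L:=\log k$ and $\delta:=\varepsilon^2/10^5$. A *grid* is a rectangular array of points whose edges are its horizontal and vertical lines.

*Step 1: the problem.* Our hypergraph is the disjoint union of three parts.

- **A large grid.** Let $n$ be the least even integer with $n\ge\sqrt L$. Let $y\ge0$ be the least even integer with $R:=n^2-y^2\le L$. Then $y=O(L^{1/4})$ and $L-R=O(L^{1/4})$. Take an $(n-y)\times(n+y)$ grid, which has $R$ points and $2n$ edges.

- **Small grids.** Take $p$ grids of shape $2\times2$ and $p'$ grids of shape $2\times3$. These shapes have respectively two and six subsets that split all their edges, and each such subset contains half the points. Let $K:=2^p6^{p'}$. Since $\log6$ is irrational and $k/\binom R{R/2}\to\infty$, we can choose $p,p'\ge0$ so that
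$$(1+\delta)k\le U:=K\binom R{R/2}\le(1+2\delta)k.\tag{8}$$
This implies $p+p'=O(L^{1/4})$.

- **An unbalanced graph.** Let $a$ be the largest multiple of four not exceeding $(\bar c-2\sqrt L)/4$. Then $L\ge a\ge(\bar c-2\sqrt L)/5\ge\varepsilon\sqrt L/5$. Obtain $\Gamma$ by subdividing each edge of a cubic expander on $a$ vertices once. It is connected and bipartite, with $3a$ edges and sides of sizes $a$ and $3a/2$.

This hypergraph satisfies the hypotheses of Lemma 5. Every point lies in at most three edges, and $|V|$ is even. The number of edges is

$$c=2n+4p+5p'+3a\le2\sqrt L+O(L^{1/4})+\tfrac34(\bar c-2\sqrt L)\le\bar c.$$

Add $m=k-c\ge(1-\delta)k$ unconstrained parameters. The large grid has $R$ intersecting pairs of edges, so $f\le\bar c^{\,2}/2-R$. For $\bar c=(2+\varepsilon)\sqrt L$, this is at most $(1+3\varepsilon)L$.

*Step 2: the optimum.* No edge contains another and no two edges cover $V$, so the incidence matrix is a frame. A set that splits every edge is admissible, since the complement of an edge contains another edge.

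Consider the sets that split every edge, meet $\Gamma$ in its smaller side, and contain $R/2$ points of the large grid. They pairwise intersect and have the same size, which is below $|V|/2$. Hence they form a packing. Its size is at least

$$K\left(\binom R{R/2}-2n\,2^{R+1-(n-y)}\right)=(1-o(1))U\ge m.$$

Together with Lemma 5, this gives $N^*=|V|$.

*Step 3: the balanced optimum.* Suppose that a frame with $N=|V|+e$ rows has a balanced packing of size $m$. Identify $V$ with the rows given by Lemma 5, and call the other $e$ rows *extra*. Call an edge *touched* if it has a one in an extra row. At most $3e$ edges are touched. The ones of an untouched edge lie within that edge, so every admissible set splits it.

Deleting at most $3e$ edges from the expander leaves at most $6e/\gamma_0$ vertices in components of size at most $a/2$. Hence, after deleting the touched edges, a largest component $\Gamma'$ of $\Gamma$ misses only $O(e)$ points of $\Gamma$.

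Call a row *loose* if it is extra, lies in $\Gamma$ but not in $\Gamma'$, or lies in a small grid with a touched edge. There are at most $(C-1)e$ loose rows, for an absolute constant $C$.

Let $A$ be admissible with $|A|=\lfloor N/2\rfloor$. It meets $\Gamma'$ in one of its two sides. Thus there are at most $2K2^{(C-1)e}$ choices for the part of $A$ outside the large grid.

Define the *imbalance* of $A$ on a set of rows $Y$ as $\big||A\cap Y|-|Y|/2\big|$. It is zero on each small grid without touched edges. Hence it is at least $a/4-(C-1)e$ on the rows outside the large grid. It is at most $e$ on the set of all rows, because $|V|$ is even. Therefore it is at least $a/4-Ce$ on the large grid.

Suppose that $Ce\le a/8$. For an integer $\Delta$ with $a/8\le\Delta\le R/2$,

$$\binom R{R/2\pm\Delta}\Big/\binom R{R/2}=\prod_{i=1}^{\Delta}\left(1-\frac{2i-1}{R/2+i}\right)\le\exp\left(-\frac{\Delta^2}R\right)\le\exp\left(-\frac{a^2}{64L}\right).$$

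If $e=0$, the admissible sets of size $N/2$ come in complementary pairs, and a packing contains at most one set from each pair. If $e\ge1$, then $2\cdot2^{(C-1)e}\le2^{Ce}$. In both cases,

$$(1-\delta)k\le m\le2^{Ce}\,U\exp\left(-\frac{a^2}{64L}\right).$$

By (8) and $a^2\ge\varepsilon^2L/25$, it follows that

$$Ce\ge\frac{a^2}{64L}-4\delta\ge\frac{a^2}{128L}.$$

The bound $Ce\ge a^2/(128L)$ also holds if $Ce>a/8$, since $a\le L$.

In particular $e\ge1$, which suffices when $\bar c\le4\sqrt L$. When $\bar c>4\sqrt L$, we have $a\ge\bar c/10$, and hence $e\ge\bar c^{\,2}/(12800\,CL)$. ∎

## 6 Conclusion

We have determined how far the balancing conjecture of Serra et al. holds. For reduced problems with $k$ binary parameters, as $k\to\infty$:

(i) the least number of constrained parameters in a counterexample is $(2+o(1))\sqrt{\log k}$ (Theorems 1 and 3);

(ii) the least number of constraints in a counterexample lies between $10^{-4}\log k$ and $(1+o(1))\log k$ (Theorems 2 and 3); and

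(iii) with at most $c$ constrained parameters and $(2+\varepsilon)\sqrt{\log k}\le c\le\log k$, the largest value of $N^{\mathrm{bal}}-N^*$ is $\Theta(c^2/\log k)$ (Corollary 1 and Theorem 3).

These results are asymptotic and do not certify instances of the sizes solved in [10]. In addition, the model $\mathrm M_1$ of [10] requires the unconstrained columns to have $\lfloor N/2\rfloor$ ones, including a one in the first row. Our counterexamples apply to that model. For odd $N$, its requirement is stronger than balance, and Theorems 1 and 2 do not establish it. Whether it can also be met below the tipping point remains open, as does the exact constant in (ii).

## References

1. Bollobás, B.: The isoperimetric number of random regular graphs. European J. Combin. 9, 241–244 (1988)
2. Choi, S., Kim, H.K., Oh, D.Y.: Structures and lower bounds for binary covering arrays. arXiv:1111.0587 (2011)
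3. Danziger, P., Mendelsohn, E., Moura, L., Stevens, B.: Covering arrays avoiding forbidden edges. Theoret. Comput. Sci. 410, 5403–5414 (2009)
4. Erdős, P., Goodman, A.W., Pósa, L.: The representation of a graph by set intersections. Canad. J. Math. 18, 106–112 (1966)
5. Kakutani, S.: A generalization of Brouwer's fixed point theorem. Duke Math. J. 8, 457–459 (1941)
6. Katona, G.O.H.: Two applications (for search theory and truth functions) of Sperner type theorems. Period. Math. Hungar. 3, 19–26 (1973)
7. Kleitman, D.J., Spencer, J.: Families of $k$-independent sets. Discrete Math. 6, 255–262 (1973)
8. Maltais, E., Moura, L.: Hardness results for covering arrays avoiding forbidden edges and error-locating arrays. Theoret. Comput. Sci. 412, 6517–6530 (2011)
9. Meagher, K., Stevens, B.: Covering arrays on graphs. J. Combin. Theory Ser. B 95, 134–151 (2005)
10. Serra, T., Guan, C., Gehman, H., Dhar, S., Ferguson, M., Hooker, J., Schoppers, M.: Optimal combinatorial testing with constraints: The balancing act. arXiv:2607.17083 (2026)
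11. Sperner, E.: Ein Satz über Untermengen einer endlichen Menge. Math. Z. 27, 544–548 (1928)
12. Stevens, B.: Non-uniform covering array with symmetric forbidden edge constraints. arXiv:1901.02479 (2019)
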